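# The Stopping Width of Fixed-Precision Randomized Low-Rank Approximation and the Price of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-precision algorithms such as `farPCA` draw random test vectors until the residual meets a tolerance. Standardized Bernoulli, sparse sign, and sparse Gaussian vectors of density $p$ are cheaper than Gaussian vectors, but more of them may be needed. We determine how many more. Without power iteration, the expected number of Gaussian vectors equals the root of a scalar equation up to an absolute additive constant, for every matrix and tolerance. For polynomially or exponentially decaying spectra, the fluctuations are bounded as well. For each of the three sparse distributions, the largest possible expected excess over the Gaussian number is $p^{-1}\ln(1/p)+O(1/p)$, and the largest possible saving is $\Theta(1/p)$. These results require no assumption on the dimensions or singular vectors and no relaxation of the tolerance. The upper bounds on the expected number extend to every block size and to unshifted power iteration.

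## 1 Introduction

The fixed-precision problem asks for a low-rank matrix within Frobenius distance $\varepsilon$ of a given matrix $A$. The blocked QB algorithms [2, 3] and `farPCA` [4] solve it by drawing random test vectors until the residual is small enough. Their cost is governed by the number $L$ of vectors drawn, which we call the *stopping width*.

Jiang, Fu, and Xu [1] replaced the Gaussian test matrix in `farPCA` by three matrices built from Bernoulli variables of density $p$. In their experiments, all variants stop at the same width on generic inputs, but the sparse variants become unreliable when $p$ is small or the singular vectors are sparse. Their analysis is asymptotic in the dimension and assumes delocalized singular vectors, so it does not measure this loss. This raises a question: *over all matrices and tolerances, how many additional test vectors can density $p$ cost?* It is not evident that the answer is finite.

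Earlier analyses mainly concern the error at a prescribed width. For Gaussian matrices, the standard bounds are in [5] and sharp worst-case constants are in [6]. Dereziński, Liang, Liao, and Mahoney [7] predict the error on an individual matrix. Solved for the width, their formula reads

$$\sum_i\frac{\sigma_i^2}{\varepsilon^2+\ell_*\sigma_i^2}=1,\tag{1.1}$$

where the $\sigma_i$ are the singular values of $A$. They prove relative accuracy $O(r^{-1/2})$ for sub-Gaussian sketches whose width is a fixed fraction of the stable rank $r$. An asymptotically exact Gaussian formula appears in [8], and Yang [9] proves agreement with the Gaussian mean error for Haar-distributed singular vectors. For arbitrary inputs, the non-Gaussian bounds in [10, 11, 12] lose multiplicative factors. These results do not locate the stopping width to additive accuracy.

Our contribution has three parts. First, using only a fourth moment, we bound $\mathbb EL$ by $\ell_*$ plus an explicit logarithmic term (Theorem 1). Second, we remove the logarithm, prove a corresponding lower bound, and control the fluctuations (Theorem 2). For Gaussian vectors this gives $\mathbb EL=\ell_*+O(1)$ on every input. Third, we answer the question above (Theorem 3):

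$$\sup_{A,\varepsilon}\big(\mathbb EL^{\rm sparse}-\mathbb EL^{\rm Gauss}\big)=\frac1p\ln\frac1p+O\Big(\frac1p\Big).$$

The proofs recompute the root of (1.1) for the current residual and show that each test vector lowers it by about one. This adapts the barrier method of Batson, Spielman, and Srivastava [13] and the random barrier shifts of Srivastava and Vershynin [14]. Successive random Schur complements also underlie the analysis in [15]. The main additional ingredient is a pair of auxiliary potentials that make the errors of the individual steps summable.

Section 2 collects preliminaries. Section 3 proves the explicit bounds, Section 4 gives the dimension-free analysis, and Section 5 treats the sparse matrices. Section 6 concludes.

### 1.1 Notation

Throughout, $A\in\mathbb R^{m\times n}$ has right singular matrix $V$, and $0<\varepsilon<\|A\|_F$. Then (1.1) has a unique positive root $\ell_*$. Put

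$$t_i=\frac{\ell_*\sigma_i^2}{\varepsilon^2+\ell_*\sigma_i^2},\qquad\text{so that}\qquad\sum_it_i=\ell_*.$$

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\preceq$ for the semidefinite order, $x_+=\max\{x,0\}$, and $\ln_+x=(\ln x)_+$. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. The constant $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Technical preliminaries

### 2.1 Overview of `farPCA` and its test matrices

Let $\omega,\omega_1,\omega_2,\ldots\in\mathbb R^n$ have i.i.d. entries distributed as $\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. Let $\Omega_j$ contain the $j$th group of $b$ vectors $\omega_i$. In exact arithmetic, `farPCA` with power parameter $P$ and no shifts produces the residuals

$$A_0=A,\qquad Y_j=(A_{j-1}A_{j-1}^\top)^PA_{j-1}\Omega_j,\qquad A_j=(I-Y_jY_j^\dagger)A_{j-1}.$$

Its shifts are inactive in any case when $P\le2$.

**Definition 1 (Stopping width).** Set $L_{b,P}(\varepsilon)=b\min\{j:\|A_j\|_F\le\varepsilon\}$ and $L=L_{1,0}(\varepsilon)$.

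Vectors that add no new direction are counted, and there is no iteration limit. Note that $L_{b,0}=b\lceil L/b\rceil$.

**Definition 2 (Sparse test matrices [1]).** Let $\beta$ be Bernoulli with parameter $p\le1/3$, and let $g$ be an independent standard normal variable. The *standardized Bernoulli*, *sparse sign*, and *sparse Gaussian* matrices correspond respectively to

$$\xi=\frac{\beta-p}{\sqrt{p(1-p)}},\qquad\xi=\frac{\beta\operatorname{sign}g}{\sqrt p},\qquad\xi=\frac{\beta g}{\sqrt p}.$$

Let $\kappa=\max\{3,\mathbb E\xi^4\}$, assumed finite. When an eighth moment is needed, $K\ge3$ is any number with $\mathbb E\xi^8\le K^3$. Hölder's inequality gives $\kappa\le K$. The first two distributions have $\kappa\le1/p$, the third has $\kappa=3/p$, and $K=5/p$ works for all three. For Gaussian entries, $K=5$ works.

**Lemma 1 (Quadratic forms).** *Let $M,N$ be symmetric. Suppose $\mathbb Ef(\xi)=0$ and $\mathbb E\xi f(\xi)=1$, with $f_1=\mathbb Ef(\xi)^2$ and $f_2=\mathbb E\xi^2f(\xi)^2$ finite. If $\zeta=f(\omega)$ entrywise, then*

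$$\mathbb E[\zeta^\top M\zeta\cdot\omega^\top N\omega]=f_1\operatorname{tr}M\operatorname{tr}N+2\operatorname{tr}MN+(f_2-f_1-2)\sum_iM_{ii}N_{ii}.\tag{2.1}$$

*In particular, $\operatorname{Var}(\omega^\top M\omega)\le\kappa\|M\|_F^2$. Moreover,*

$$\mathbb E(\omega^\top M\omega-\operatorname{tr}M)^4\le C\big(K^2(\operatorname{tr}M^2)^2+K^3\operatorname{tr}M^4\big).$$

Identity (2.1) follows by expansion, since terms with an unrepeated index vanish. The last inequality is a case of [17, Lemma B.26].

### 2.2 Residuals and the barrier

For $R\succeq0$, define the Schur complement $R/X=R-RX(X^\top RX)^\dagger X^\top R$. Equivalently,

$$v^\top(R/X)v=\min_c\,(v-Xc)^\top R(v-Xc).$$

Thus $0\preceq R/X\preceq R$, the operation is monotone in $R$, and the columns of $X$ can be eliminated one at a time. The $j$th block of the algorithm maps $R=\varepsilon^{-2}A_{j-1}^\top A_{j-1}$ to $R/(R^P\Omega_j)$. The algorithm starts at $R_0=\varepsilon^{-2}A^\top A$ and stops when the trace is at most one.

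Put $S_x(R)=R(I+xR)^{-1}$. The next lemma records two standard facts. The first comes from the calculus of shorted operators and parallel sums [16].

**Lemma 2.** *(i) For $x>0$, $S_x$ is monotone and $S_x(R/\omega)=S_x(R)/\omega$.*

*(ii) The decreasingly ordered eigenvalues satisfy $\lambda_i(R/(R^PX))\le\lambda_i(R/X)$.*

*Proof of Lemma 2.* (i) We have $v^\top S_x(R)v=\min_z\{z^\top Rz+\|v-z\|^2/x\}$. This gives monotonicity. It also shows that both sides of the identity have the quadratic form $\min_{z,c}\{z^\top Rz+\|v-z-c\omega\|^2/x\}$.

(ii) It suffices to take $P=1$. The nonzero eigenvalues of $R/X$ are those of the compression of $R$ to $\mathcal W=\operatorname{range}(R^{1/2}X)^\perp$. For $R/(RX)$ the corresponding space is $\mathcal W'=\operatorname{range}(R^{3/2}X)^\perp$, and $R\mathcal W'\subseteq\mathcal W$. Suppose the Rayleigh quotient is at least $\lambda>0$ on an $i$-dimensional subspace of $\mathcal W'$. Its image under $R$ has the same dimension and the same property, because $v^\top R^3v/v^\top R^2v\ge v^\top Rv/v^\top v$. Apply the min–max principle. ∎

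**Definition 3 (Barrier).** For $R\ne0$, let $D(R)$ be the unique $x>-1/\|R\|$ with $\operatorname{tr}S_x(R)=1$. Set $D(0)=-\infty$.

The barrier is nondecreasing in each eigenvalue and is positive exactly when $\operatorname{tr}R>1$. Also, $D(R_0)=\ell_*$.

For one step from a matrix $R$ with $D=D(R)>0$, we write

$$S=S_D(R),\quad s_k=\operatorname{tr}S^k,\quad q_k=\omega^\top S^k\omega,\quad u=\frac{q_2}{q_1},\quad v=\frac{S\omega}{\|S\omega\|},$$

with $u=0$ and $v=0$ if $S\omega=0$. Then $s_1=1$ and

$$\|S\|^2\le s_2\le\|S\|\le a(D):=1/\max\{D,1\}.\tag{2.2}$$

By Lemma 2, $\tilde S:=S_D(R/\omega)=S-uvv^\top$, which has trace $1-u$. Let $\delta=D-D(R/\omega)\ge0$. If $R/\omega\ne0$, then $\delta\|\tilde S\|<1$, and $S_{D-\delta}(R/\omega)=\tilde S(I-\delta\tilde S)^{-1}$ has trace one. Hence

$$\delta\operatorname{tr}\big[\tilde S^2(I-\delta\tilde S)^{-1}\big]=u.\tag{2.3}$$

## 3 Explicit bounds for the stopping width

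We first bound the shift $\delta$ from below by a ratio of quadratic forms.

**Lemma 3.** *Let $a=a(D)$ and $B=S+S^2(aI-S)/s_2$. Define $\delta_*=q_2/(s_2\,\omega^\top B\omega)$, with $\delta_*=0$ if $S\omega=0$. Then $S\preceq B\preceq aI$ and $\delta_*\le\min\{\delta,1/a\}$. For $f$ as in Lemma 1,*

$$\frac1{\mathbb E\delta_*}\le f_1(1+a)+2a+(f_2-f_1-2)_+\max_iB_{ii}.\tag{3.1}$$

*Proof of Lemma 3.* The bounds on $B$ follow from (2.2). Since $s_2B-aS^2=S(s_2I-S^2)\succeq0$, we have $\delta_*\le1/a$.

To prove $\delta_*\le\delta$, we may therefore assume $\delta<1/a$ and $q_1>0$. Equation (2.3) gives $u\le\delta\operatorname{tr}\tilde S^2/(1-\delta a)$, that is, $u\le\delta(\operatorname{tr}\tilde S^2+au)$. As $q_2^2\le q_1q_3$,

$$\operatorname{tr}\tilde S^2=s_2-2q_3/q_1+q_2^2/q_1^2\le s_2-q_3/q_1.$$

Therefore $q_2\le\delta(s_2q_1-q_3+aq_2)=\delta s_2\,\omega^\top B\omega$, as required.

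Finally, let $M=S^2/s_2$, so that $\omega^\top M\omega=\delta_*\,\omega^\top B\omega$. Two applications of Cauchy–Schwarz give

$$1=(\mathbb E\,\zeta^\top M\omega)^2\le\mathbb E\delta_*\cdot\mathbb E[\zeta^\top M\zeta\cdot\omega^\top B\omega].$$

Now use (2.1) with $\operatorname{tr}M=1$, $\operatorname{tr}B\le1+a$, and $\operatorname{tr}MB\le a$. ∎

**Theorem 1 (Explicit bounds).** *For all $b\ge1$ and $P\ge0$,*

$$\mathbb EL_{b,P}(\varepsilon)\le\ell_*+b+\kappa\,(2+\ln_+\ell_*).\tag{3.2}$$

*If $\mu=\max_j\sum_it_iV_{ji}^2$ and $0<\theta\le1$, then also*

$$\mathbb EL_{b,P}(\sqrt{1+\theta}\,\varepsilon)\le\ell_*+b+\Big(3+\frac{4\kappa\mu}\theta\Big)(2+\ln_+\ell_*).\tag{3.3}$$

*Proof of Theorem 1.* Suppose $1/\mathbb E\delta_*\le F(D)$ for a positive nonincreasing function $F$. Put $\Phi(x)=\int_{-1}^{\max\{x,-1\}}F(t)\,dt$. Since $D-\delta_*\ge-1$,

$$\mathbb E\Phi(D(R/\omega))\le\Phi(D)-F(D)\,\mathbb E\delta_*\le\Phi(D)-1.\tag{3.4}$$

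Eliminate the test vectors one at a time. At the end of each block, replace $R/\Omega_j$ by the true residual $R/(R^P\Omega_j)$. By Lemma 2, this replacement increases neither the barrier nor the trace. Since $\Phi\ge0$, optional stopping shows that the expected number of vectors used before the trace is at most one is at most $\Phi(\ell_*)$. Completing the block adds at most $b-1$.

Taking $f(\xi)=\xi$ in (3.1) gives

$$1/\mathbb E\delta_*\le1+3a+(\kappa-3)\max_iB_{ii}.\tag{3.5}$$

Thus $F(x)=1+\kappa a(x)$ is admissible, and integration proves (3.2).

For (3.3), stop when the trace is at most $1+\theta$. Every matrix visited satisfies $R\preceq R_0$ and $D\le\ell_*$. Since $xS_x(R)$ increases with both $x$ and $R$, we have $DS_{ii}\le\mu$.

Before stopping, $1=\operatorname{tr}S\ge\operatorname{tr}R/(1+D\|R\|)$ forces $D\|R\|>\theta$, and hence $D\|S\|\ge\theta/2$. Moreover,

$$B\preceq S+aS^2/s_2\preceq2aS/\|S\|.$$

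So $B_{ii}\le4a\mu/\theta$, and (3.5) permits $F(x)=1+(3+4\kappa\mu/\theta)a(x)$. ∎

## 4 Dimension-free analysis

The logarithm in Theorem 1 arises because we allow a loss of $\kappa/D$ at every step. We now show that these losses have a bounded expected sum. For $D=D(R)>0$, define

$$\eta=\frac KD,\qquad\rho=Ds_2,\qquad\gamma_k=\frac{D^ks_{k+2}}{s_2},\qquad Z=\frac{s_4}{s_2^2}.$$

By (2.2) and $s_2^2\le s_1s_3$, we have $0<\rho\le\gamma_1\le1$ and $\gamma_{k+1}\le\gamma_k$. The bias and variance of a step will be controlled by

$$\chi=\frac{\gamma_1(1-\rho)}D,\qquad\phi=\Big\|\frac{S^2}{s_2}-S\Big\|_F^2=Z-\frac{2\gamma_1-\rho}D.$$

The two auxiliary potentials are

$$W=\rho+\gamma_1\in[0,2],\qquad U=DZ=\gamma_2/\rho\in[0,D].$$

Set both to zero when $\operatorname{tr}R\le1$. Write $W^+,U^+$ for their values at $R/\omega$, and let $\Delta=\min\{\delta,D\}$.

**Lemma 4 (One-step estimates).** *There is an absolute constant $C_0\ge1$ such that, whenever $D\ge C_0K$,*

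$$|\mathbb E\Delta-1|\le C(K\chi+\eta^{3/2})\le\tfrac12,\tag{4.1}$$

$$\mathbb E(\Delta-1)^2\le CK(\phi+\eta^2),\tag{4.2}$$

$$\chi\le W-\mathbb EW^++C\eta^{3/2}/K,\tag{4.3}$$

$$\phi\le2(U-\mathbb EU^+)+C(\chi+\eta^{3/2}).\tag{4.4}$$

*Proof of Lemma 4.* Assume $\eta\le1$; we choose $C_0$ at the end. Introduce

$$y=\frac u{s_2},\quad z=yq_1=\frac{q_2}{s_2},\quad h=\frac yD,\quad w=Du=\rho y,\quad\alpha_k=D^kv^\top S^kv,\quad\psi=\frac{h\alpha_2}\rho.$$

These satisfy $0\le w\le\alpha_1\le1$, $\alpha_1^2\le\alpha_2$, and $\alpha_{k+1}\le\alpha_k$. Also,

$$\mathbb Ez=1,\quad\mathbb Ez\alpha_k=\gamma_k,\quad\psi q_1=\frac{q_4}{s_2^2},\quad y\le\frac{\|S\|}{s_2},\quad\psi\le\frac{\|S\|^3}{s_2^2}.\tag{4.5}$$

*Step 1: moments.* Lemma 1 and (2.2) give

$$\mathbb E(q_1-1)^2\le Ks_2,\qquad\mathbb E(q_1-1)^4\le C\min\{K^3s_2^2,\ K\eta s_2\}.\tag{4.6}$$

By Markov's inequality,

$$(\|S\|/s_2)^2\,\mathbb P(q_1<1/2)\le CK\eta^2.\tag{4.7}$$

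Put $\Theta=2\|S\|\sqrt{K/s_2}$, so that $\Theta^2\le4\min\{K,\eta/\rho\}$. Apply Lemma 1, (4.5), and (4.6) to the decompositions

$$y-1=(z-1)+y(1-q_1),\qquad\psi-Z=(\psi q_1-Z)+\psi(1-q_1).$$

Using $s_{j+k}\le\|S\|^js_k$ and $\|S\|^k\le s_k$, we obtain

$$\|y-1\|_2\le\Theta,\qquad\|\psi-Z\|_2\le\Theta\sqrt Z,\qquad\mathbb Ey^k\le CK^{k-1}\quad(k=2,3,4).\tag{4.8}$$

The case $k=3$ follows from the other two by Cauchy–Schwarz.

Each $X\in\{1-q_1,\ w-\rho,\ h\}$ satisfies $\|X\|_2\le C\sqrt\eta$ and $\Theta\|X\|_2\le C\eta$. For these $X$, therefore,

$$\mathbb Ey|X|\le C\sqrt\eta,\qquad\mathbb E\psi|X|\le C(Z\sqrt\eta+\eta\sqrt Z)\le C\mathcal E,\tag{4.9}$$

where $\mathcal E=Z\sqrt\eta+\eta^{3/2}$. In particular, $\mathbb E|y-z|\le C\sqrt\eta$.

*Step 2: expansions.* Let $n_k=\operatorname{tr}(D\tilde S)^k/(D\rho)$ for $k\ge2$. Then $0\le n_k\le\gamma_{k-2}\le1$. Expanding powers of $D\tilde S=DS-wvv^\top$ gives

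$$\begin{aligned}
n_2&=1-h(2\alpha_1-w),\\
n_3&=\gamma_1-h(3\alpha_2-3w\alpha_1+w^2),\\
n_4&=\gamma_2-h\big(4\alpha_3-w(4\alpha_2+2\alpha_1^2)+4w^2\alpha_1-w^3\big)\\
&\le\gamma_2-h(4\alpha_3-6w\alpha_2+3w^3).
\end{aligned}$$

Suppose first that $h\le1/4$. Then $n_2\ge1/2$, so (2.3) applies. With $x=\delta/D$, it reads $\sum_{k\ge2}x^{k-1}n_k=h$. Hence $x\le2h\le1/2$ and $xn_2+x^2n_3=h+O(h^3)$. Solving for $x$, with $X_1=2\alpha_1-w-\gamma_1$, yields

$$\Delta=y+O(y^2/D),\qquad\Delta=y+y^2X_1/D+O(y^3/D^2).\tag{4.10}$$

Let $N_k=\operatorname{tr}[D\tilde S(I-\delta\tilde S)^{-1}]^k/(D\rho)$. For $k=2,3,4$, we have $N_k=n_k+kxn_{k+1}+O(x^2n_k)$. Consequently,

$$\begin{aligned}
N_2&=1+hX_2+O(h^2),&X_2&=2\gamma_1-2\alpha_1+w,\\
N_3&=\gamma_1+hX_3+O(h^2),&X_3&=3\gamma_2-3\alpha_2+3w\alpha_1-w^2,\\
N_4&\le\gamma_2+hX_4+Ch^2\gamma_2,&X_4&=4\gamma_3-4\alpha_3+6w\alpha_2-3w^3.
\end{aligned}$$

Here $N_2\ge1/2$ and $|X_4|\le C(\gamma_2+\alpha_2)$. Since

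$$W^+=(1-x)\Big(\rho N_2+\frac{N_3}{N_2}\Big),\qquad U^+=\frac{(1-x)N_4}{\rho N_2^2},$$

we conclude that

$$W^+-W=h\big[X_3+(\rho-\gamma_1)X_2-\rho-\gamma_1\big]+O(h^2),\tag{4.11}$$

$$U^+-U\le hX_4/\rho-yZ(1+2X_2)+Ch(yZ+\psi)+CDh^4.\tag{4.12}$$

Estimates (4.10)–(4.12) remain true for $h>1/4$. Indeed, $\Delta\le D$, $W^+\le2$, and $U^+\le D$, so the remainders dominate once their constants are enlarged.

*Step 3: the mean shift.* Since $z-q_1=(y-1)q_1$,

$$\mathbb Ey-1=-\operatorname{Cov}(z-q_1,q_1)+\mathbb E[(y-1)(1-q_1)^2].$$

The last term is $O(\Theta\sqrt{K\eta s_2})=O(\eta^{3/2})$.

We bound the covariance in two ways. By (2.1) and $S_{ii}(S^2)_{ii}\le(S^3)_{ii}$, its absolute value is at most $CK(s_3/s_2+s_2)\le C\eta\gamma_1$. On the other hand,

$$S^2/s_2-S=(1-\rho)S^2/s_2-S(I-DS)$$

is a difference of positive semidefinite matrices, each of trace $1-\rho$. So (2.1) also gives the bound $C\eta(1-\rho)$. Because $\gamma_1\ge\rho$, we have $\min\{\gamma_1,1-\rho\}\le2\gamma_1(1-\rho)$. Thus

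$$|\mathbb Ey-1|\le C(K\chi+\eta^{3/2}).$$

We next bound the second-order term in (4.10).

- If $\rho\le1/2$, use $|X_1|\le2\alpha_1+\gamma_1$. By (2.1), $\mathbb Ez^2\alpha_1=D\,\mathbb E[q_2q_3]/s_2^2\le CK\gamma_1$. Since $y\le2z$ when $q_1\ge1/2$, (4.7) and (4.8) give $\mathbb Ey^2|X_1|\le CK(\gamma_1+\eta^2)$.
- If $\rho>1/2$, then $y\le2$ and $|X_1|\le(1-w)+(1-\gamma_1)\le2(1-\rho)+|w-\rho|$. By (4.9), $\mathbb Ey^2|X_1|\le C(1-\rho+\sqrt\eta)$.

In both cases, $\mathbb Ey^2|X_1|/D\le C(K\chi+\eta^{3/2})$. Finally, $\mathbb Ey^3/D^2\le C\eta^2$. This proves the first inequality in (4.1). The second holds for large $C_0$, because $K\chi\le\eta$.

*Step 4: the variance.* If $q_1\ge1/2$, then $|y-1|\le2|z-q_1|$. Otherwise, use $|y-1|\le\|S\|/s_2$. Lemma 1 and (4.7) give $\mathbb E(y-1)^2\le4K\phi+CK\eta^2$. Also, $\mathbb E(\Delta-y)^2\le C\,\mathbb Ey^4/D^2\le CK\eta^2$. This proves (4.2).

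*Step 5: the potentials.* In $\mathbb EyX_2$ and $\mathbb EyX_3$, we may replace $w$ by $\rho$, and then $y$ by $z$, at a cost of $O(\sqrt\eta)$ by (4.9). Thus (4.5) gives

$$\mathbb EyX_2=\rho+O(\sqrt\eta),\qquad\mathbb EyX_3=3\rho\gamma_1-\rho^2+O(\sqrt\eta).$$

Substituting into (4.11),

$$D(\mathbb EW^+-W)=-\gamma_1(1-\rho)-\rho(1-\gamma_1)+O(\sqrt\eta),$$

which implies (4.3).

For (4.12), we use (4.9), $\mathbb Ez(\gamma_3-\alpha_3)=0$, and $\mathbb E\psi q_1=Z$ to obtain

$$\mathbb E\frac{h(\gamma_3-\alpha_3)}\rho=O(\mathcal E),\qquad\mathbb E\frac{hw\alpha_2}\rho=\mathbb E\psi w=\rho Z+O(\mathcal E).$$

Jensen's inequality gives $\mathbb Ehw^3/\rho=\rho^2\,\mathbb Ey^4/D\ge\rho^2/D-C\mathcal E$. Moreover, $Z\,\mathbb Ey(1+2X_2)=Z(1+2\rho)+O(\mathcal E)$, and both remainders in (4.12) have expectation $O(\mathcal E)$. Since $\rho Z=\gamma_2/D$,

$$\mathbb EU^+-U\le-Z+\frac{4\gamma_2-3\rho^2}D+C\mathcal E\le-\phi+\frac{3(\gamma_1-\rho^2)}D+C\mathcal E.$$

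Now $\gamma_1-\rho^2\le2\gamma_1(1-\rho)$ and $\mathcal E\le\sqrt\eta\,\phi+C\eta^{3/2}$. Choosing $C_0$ so large that $C\sqrt\eta\le1/2$ proves (4.4). ∎

**Theorem 2 (Location and concentration of the stopping width).** *Let $\Lambda=\ell_*\sum_it_i^4/(\sum_it_i^2)^2$. For every $A$ and $\varepsilon$,*

$$\ell_*-CK\le\mathbb EL\le\ell_*+\kappa\ln K+CK,\tag{4.13}$$

$$\mathbb E|L-\ell_*|\le C\big(\sqrt{K\Lambda}+K\ln K\big).\tag{4.14}$$

*Furthermore, $\mathbb EL_{b,P}(\varepsilon)\le\ell_*+b+\kappa\ln K+CK$ for all $b$ and $P$.*

*Proof of Theorem 2.* Let $R_{j+1}=R_j/\omega_{j+1}$, and let $\tau$ be the first index with $D(R_\tau)<C_0K$. A subscript $j$ refers to the step starting at $R_j$. Put $m_j=\mathbb E[\Delta_j\mid\omega_1,\ldots,\omega_j]$. Since $m_j\ge1/2$ before $\tau$, we have $\mathbb E\tau\le2\ell_*$. All potentials are bounded along the process, so optional stopping applies below.

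The function $G(x)=\int_0^x\min\{1,(K/t)^{3/2}\}\,dt$ is concave and at most $3K$. Each step before $\tau$ lowers $G(D(R_j)_+)$ by at least $\eta_j^{3/2}/2$ in conditional expectation. Telescoping this inequality, then (4.3), and then (4.4) gives

$$\mathbb E\sum_{j<\tau}\eta_j^{3/2}\le6K,\qquad\mathbb E\sum_{j<\tau}\chi_j\le C,\qquad\mathbb E\sum_{j<\tau}\phi_j\le2\Lambda+CK.$$

Here we used $U(R_0)=\Lambda$. Now write

$$\tau-\ell_*=\sum_{j<\tau}(1-m_j)+\sum_{j<\tau}(m_j-\Delta_j)-D(R_\tau)_+.$$

By (4.1), the first sum has mean absolute value at most $CK$. The second is a stopped martingale of mean zero, with second moment at most $CK(\Lambda+K)$ by (4.2). The last term has absolute value at most $C_0K$.

Finally, $L\ge\tau$, and (3.4) applied from time $\tau$ gives

$$\mathbb E(L-\tau)\le\Phi(C_0K)\le\kappa\ln K+CK.\tag{4.15}$$

This proves (4.13) and (4.14).

For general $b$ and $P$, observe that the one-step estimates hold for every orientation of $R$, and that the potentials depend only on eigenvalues. The argument therefore remains valid if, between steps, we conjugate the matrix by an orthogonal matrix depending on the past.

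Maintain in this way a matrix $\bar R\succeq R$, where $R$ is the true residual at the start of a block. Initially $\bar R=R_0$. Lemma 2 gives

$$\lambda_i(R/(R^P\Omega_j))\le\lambda_i(R/\Omega_j)\le\lambda_i(\bar R/\Omega_j).$$

We can thus rotate $\bar R/\Omega_j$ so that it dominates the next true residual. The algorithm stops at most $b-1$ vectors after the trace of the dominating matrix becomes at most one. ∎

**Remark 1.** Suppose $\sum_{i>k}\sigma_i^2\le c(k+1)\sigma_{k+1}^2$ for all $k\ge0$. This covers exponential decay and $\sigma_i=i^{-\nu}$ with $\nu>1/2$, including both test spectra of [1]. If exactly $k$ of the $t_i$ are at least $1/2$, then $\ell_*\le k+c(k+1)$ and $\sum_it_i^2\ge k/4$. Hence

$$\Lambda\le\min\Big\{\ell_*,\ \ell_*\Big/\sum_it_i^2\Big\}\le4+8c.$$

For Gaussian vectors, $\mathbb E|L-\ell_*|$ is then bounded independently of the dimensions and the tolerance.

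## 5 The price of sparsity

### 5.1 Two extremal examples

The first example is the familiar coupon-collector obstruction.

**Proposition 1.** *Let $n=kr$ with $k\ge2$. Let $A$ be the orthogonal projector onto the vectors that are constant on each of $k$ consecutive groups of $r$ coordinates. If $\varepsilon<1$, then $\ell_*=k-\varepsilon^2$, and each matrix in Definition 2 satisfies*

$$\mathbb EL_{b,P}(\varepsilon)\ge\frac{(1-p)(\ln k-1)}{rp}.$$

*Proof of Proposition 1.* Suppose all Bernoulli variables drawn so far vanish on two of the groups. The difference $x$ of their indicator vectors is fixed by $A$ and is orthogonal to every test vector drawn. By induction, each $A_j$ is a projector fixing $x$, so the algorithm has not stopped.

The first hitting times of the groups are distributed as ceilings of independent exponential variables of rate $\lambda=-r\ln(1-p)\le rp/(1-p)$. The second largest has mean at least $\lambda^{-1}\sum_{i=2}^k1/i$. ∎

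The second example shows that sparsity can help, because a sparse vector may avoid the tail of the matrix entirely.

**Proposition 2.** *For all sufficiently small $p$ and each matrix in Definition 2, some input satisfies $\mathbb EL\le\ell_*-1/(12p)$.*

*Proof of Proposition 2.* Put $r=\lfloor1/p\rfloor$ and $k=\lfloor r/36\rfloor$. Let the $k$ rows of $H$ be normalized indicators of disjoint groups of $N\ge\kappa$ coordinates. Let $J=I_{r+1}-\mathbf1\mathbf1^\top/(r+1)$, and take

$$A=\operatorname{diag}(tH,\ \varepsilon r^{-1/2}J).$$

At $\ell=\sqrt{kr}$, the left side of (1.1) tends to $k/\ell+r/(r+\ell)>1$ as $t\to\infty$. For large $t$, therefore, $\ell_*\ge\sqrt{kr}=(1/6+o(1))/p$.

Call a test vector *clean* if its last $r+1$ Bernoulli variables vanish. This event has probability $(1-p)^{r+1}$, is independent of the other coordinates, and makes the second block of $A\omega$ zero. Once the images of the clean vectors span the first block, the error is at most $\varepsilon$.

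The entries produced by $H$ are i.i.d. with mean zero, variance one, and fourth moment at most $4$. By (3.2) applied to $I_k$ with tolerance $1/2$, the expected number of clean vectors needed is at most $k+9+4\ln k$. Wald's identity gives

$$\mathbb EL\le(1-p)^{-r-1}(k+9+4\ln k)=(e/36+o(1))/p.$$

Finally, $1/6-e/36>1/12$. ∎

### 5.2 Comparison with the Gaussian matrix

**Theorem 3 (Price of sparsity).** *Let $L^{\rm sparse}$ be the width $L$ for any one of the matrices in Definition 2, and let $L^{\rm Gauss}$ be the Gaussian width. For all sufficiently small $p$,*

$$\sup_{A,\varepsilon}\big(\mathbb EL^{\rm sparse}-\mathbb EL^{\rm Gauss}\big)=\frac1p\ln\frac1p+O\Big(\frac1p\Big),$$

$$\frac1{13p}\le\sup_{A,\varepsilon}\big(\mathbb EL^{\rm Gauss}-\mathbb EL^{\rm sparse}\big)\le\frac Cp.$$

*The suprema range over matrices of all sizes. Moreover, for every $p\le1/3$, every input, and all $b$ and $P$,*

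$$\mathbb EL^{\rm sparse}_{b,P}(\varepsilon)\le\ell_*+b+\frac{\ln(1/p)+C}p.\tag{5.1}$$

*Proof of Theorem 3.* For the standardized Bernoulli and sparse sign matrices, (5.1) follows from Theorem 2 with $\kappa\le1/p$ and $K=5/p$.

For the sparse Gaussian matrix, $\kappa=3/p$, so we must improve (4.15). For $0<t\le1$, let $\pi_t=\mathbb P(|g|>t)$ and choose

$$f(\xi)=\frac{\mathbf1\{|\xi|>t/\sqrt p\}}{p\,\pi_t\,\xi},\qquad f(0)=0.$$

This function satisfies the assumptions of Lemma 1, with $f_1\le C/t$ and $f_2=1/(p\pi_t)\le(1+Ct)/p$. Taking $t=\min\{1,\sqrt{p/a}\}$ in (3.1) shows that (3.4) holds with

$$F(x)=a(x)/p+C\big(1+\sqrt{a(x)/p}\big).$$

Then $\Phi(5C_0/p)\le(\ln(1/p)+C)/p$. Using this in (4.15) proves (5.1).

Theorem 2 gives $\mathbb EL^{\rm Gauss}=\ell_*+O(1)$. The upper bounds on the two suprema now follow from (5.1) and (4.13). The lower bounds follow from Proposition 1, with $r=1$ and $k=\lceil1/p\rceil$, and from Proposition 2. ∎

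**Remark 2.** If $\varepsilon^2=(1+\theta)\sum_{i>k}\sigma_i^2$ with $\theta>0$, then (1.1) gives $1\le k/\ell_*+1/(1+\theta)$, so $\ell_*\le k+k/\theta$. The sparse algorithms therefore reach this accuracy at the classical Gaussian width [5], with the same leading constants, plus an expected overhead depending only on $p$ and $b$.

### 5.3 Choice of the density

The defaults in [1] are $p=\ln n/n$ and $p=10/n$, each subject to a floor of $10^{-3}$. By Theorem 3, any fixed floor bounds the expected overhead uniformly in the input.

Without the floor, the two rules differ. Suppose $V_{ji}^2\le\mu_0/n$ for all $i,j$, and let $p=s/n$. Then $\kappa\mu\le3\mu_0\ell_*/s$. For fixed $\mu_0$ and $\theta$, the bound (3.3) with $s=\ln n$ is at most a constant multiple of $\ell_*+b$.

In contrast, when $k$ and $r$ are powers of two, the matrix in Proposition 1 admits a normalized Hadamard matrix as $V$, so $\mu_0=1$. Its expected width is nevertheless at least $(1-p)(k/s)(\ln k-1)$. Thus $p=10/n$ can lose a logarithmic factor even when the singular vectors are perfectly flat.

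## 6 Concluding Remark

The root of (1.1) locates the expected stopping width to additive accuracy for every matrix. Replacing Gaussian vectors by any of the three sparse distributions costs at most $p^{-1}\ln(1/p)+O(1/p)$ additional vectors in expectation, and the identity matrix of order $\lceil1/p\rceil$ attains this bound.

All results assume exact arithmetic, and we have not computed the absolute constants in Theorems 2 and 3. The lower bound in (4.13) and the concentration estimate (4.14) are proved only for $P=0$. Finding the corresponding predictor with power iteration, and treating dynamic shifts, are not addressed here.
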